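\documentclass{elsarticle}
\usepackage{amsmath, amsthm, amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{frontmatter}
\title{Conservative Fusion of Non-Gaussian PDFs: A Covariance Intersection Theorem for Symmetric Log-Concave Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Distributed Data Fusion, Chernoff Fusion, Covariance Intersection, Minimum Volume Sets, Log-Concave Noise
\end{keyword}

\begin{abstract}
Covariance intersection lets the nodes of a network fuse Gaussian estimates repeatedly, without knowing what information they share and without understating their errors. Its standard extension to general probability density functions (PDFs), Chernoff fusion, has lacked a comparable guarantee. We prove one and identify the property of the noise on which it depends. Consider linear dynamics and sensors with independent log-concave noise whose log-density has bounded curvature or bounded slope. If the noise is symmetric, then at every node and time the mean squared error matrix is at most $\kappa$ times the expected reported covariance. The constant does not depend on the dimension, the topology, the number of nodes or the running time. One may take $\kappa=1$ for Gaussian, $2$ for logistic and $6$ for Laplace noise. Bounded curvature also gives uniform coverage guarantees. In particular, if the curvature varies by at most a factor $K$ and the output is raised to the power $1/K^2$, then for every $\alpha$ its minimum volume set of mass $\alpha$ contains the true state with probability at least $\alpha$. Symmetry is necessary as well as sufficient. For every asymmetric noise law in the class, there is a two-node network whose coverage tends to zero, and no fixed inflation repairs it. Nonlinear sensors can also drive coverage to zero, even with Gaussian noise.
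\end{abstract}
\end{frontmatter}

\section{Introduction}
The nodes of a distributed estimation system rarely know how much information they have in common. They are affected by the same process noise, and a measurement can return to its origin through a loop in the network. Covariance intersection (CI) \cite{JU} deals with this for estimates described by a mean and a covariance. A filter that alternates prediction, update and CI never reports a covariance smaller than its mean squared error. When the shape of the probability density function (PDF) matters, the usual replacement for CI is \emph{Chernoff fusion}, or the log-linear opinion pool, $p\propto\prod_i p_i^{\omega_i}$ \cite{Mahler,Hurley}. This rule reproduces the CI formulas for Gaussians, but that alone says nothing about its errors in other cases. Two examples show what is at stake.

\begin{example}\normalfont
A team of robots tracks a moving obstacle. Their sensors have exponential tails, so each robot runs a full Bayes filter and fuses PDFs with any neighbor in range. After thousands of exchanges, a planner must choose a region that contains the obstacle with probability $99.9\%$. It knows the noise laws, but not the routes by which its information arrived.
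\end{example}

\begin{example}\normalfont\label{ex:drift}
A vehicle finds its position by summing velocity estimates, each obtained by fusing the PDFs of two nodes. The velocity sensor has slightly skewed noise, which is modeled exactly. Every fused velocity PDF has heavier tails than the exact posterior. The designer would like to conclude that the position PDF is safe to use.
\end{example}

In both examples the user could accept some inflation of the output, provided that it can be fixed in advance from the noise laws alone. Allowing for such an inflation, we ask two questions.

\textbf{Question \#1:} Does the covariance reported by a Chernoff fusion network bound its actual error?

\textbf{Question \#2:} Do the minimum volume (MV) sets of the reported PDF contain the true state as often as they claim?

For a broad class of log-concave noise, we show that the answers are decided by whether the noise is symmetric.

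\subsection{Prior guarantees for non-Gaussian fusion}
CI remains valid under non-Gaussian noise if the nodes use linear estimators and keep only two moments. For fusion of entire PDFs, most work has examined a single fusion step. The output of Chernoff fusion is nowhere below the minimum of its inputs \cite{JBU}, and it does not count common information twice \cite{Bailey}. Definitions of conservativeness based on entropy appear in \cite{Bailey,Ajgl}. Such pointwise properties need not pass to marginals, as \cite{Uney} shows for the number of targets in multitarget tracking. Covariance consistency of the linear opinion pool is studied in \cite{Li}.

The closest work, and our starting point, is that of Lubold and Taylor \cite{LT}, who define conservativeness through MV sets. They show that their strict definition cannot be met when the common information is unknown. They then prove that one step of Chernoff fusion is \emph{weakly} conservative, which means that certain inequalities hold for MV sets of mass $\alpha\geq\alpha'$. The threshold $\alpha'$ depends on the unknown common information and can be arbitrarily close to one. They leave its control as an open problem.

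For repeated fusion, Battistelli and Chisci \cite{BC} prove stability in the linear case with Gaussian PDFs. Bandyopadhyay and Chung \cite{BCh} show that pooled likelihoods track the centralized likelihood, and Wu and Uribe \cite{WU} prove large-sample results for a static parameter. We know of no earlier result that compares reported and actual uncertainty for non-Gaussian Chernoff fusion uniformly over networks and time.

\subsection{Contributions}
We prove a non-Gaussian version of the CI guarantee (Theorem~\ref{t:cov}) and give explicit MV sets with any prescribed coverage (Theorem~\ref{t:nees}). Under two-sided curvature bounds, a fixed tempering of the output makes \emph{all} of its MV sets conservative (Theorem~\ref{t:levels}). Thus, on average over the data, no threshold $\alpha'$ is needed. We also prove that asymmetric noise and nonlinear sensors destroy these guarantees (Theorem~\ref{t:fail}).

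An argument that lost a constant at each fusion step would be useless in a long-running network. We instead view the reported log-density as a function of the estimation error and of all past noise together. This function satisfies convexity inequalities that every filtering operation preserves without loss. Probability enters only once, at the end.

The analytic tools are established ones, chiefly Pr\'ekopa's theorem, Poincar\'e inequalities and Gromov's waist inequality. We also borrow three ideas from statistics. Differentiating a posterior mean with respect to the data is used by Efron \cite{Efron}. Splitting a log-likelihood ratio into signed roots is standard in asymptotic theory \cite{BG}. The accumulation of bias in our counterexamples is of the Neyman--Scott type \cite{NS}.

Section~\ref{s:def} gives the definitions and the resulting characterization. Section~\ref{s:pos} proves the guarantees, Section~\ref{s:neg} proves the converses, and Section~\ref{s:con} concludes.

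\subsection{Notation}
We write $\PP$ and $\E$ for probability and expectation over the true state and the data, $|\cdot|$ for the Euclidean norm, and $\preceq$ for the positive semi-definite (p.s.d.) order. The CDF of the $\chi^2$ law with $m$ degrees of freedom is $F_m$. For a PDF $p$ with probability measure $P$ and $\alpha\in(0,1)$, we take the MV set to be
\[
M_p(\alpha)=\{x:p(x)\geq\tau_\alpha\},\qquad \tau_\alpha=\sup\{\tau:P(p\geq\tau)\geq\alpha\}.
\]
The \emph{tempered} PDF $p^{(\beta)}$ is proportional to $p^\beta$. For a Gaussian, tempering multiplies the covariance by $1/\beta$.

The letters $c,C$ denote positive constants that may depend on the network. They do not enter the guarantees. Every log-concave PDF is bounded by $e^{C-c|x|}$. Also, for a PDF $p$ and $M\geq1$, splitting the integral at $|x|=2M/c$ shows that
\begin{equation}\label{e:mom}
p(x)\leq e^{M-c|x|}\ \text{ for all }x\quad\Longrightarrow\quad\int|x|^kp(x)\,dx\leq C_kM^k,
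\end{equation}
where $C_k$ does not depend on $M$.

\section{Definition of Conservative Fusion Networks}\label{s:def}

\subsection{Fusion Networks}
All randomness comes from independent scalar \emph{sources} $\xi=(\xi_1,\dots,\xi_N)$ with PDFs $\nu_j=e^{-V_j}$. These represent the initial state, the process noise and the sensor noise. An \emph{estimate} $(X,p)$ consists of a random state $X\in\R^m$ and a data-dependent PDF $p$ for it. Its \emph{history} $H$ is the set of indices of the sources used to build it.

\begin{definition}\label{d:net}
A \emph{network estimate} is any estimate obtained from the empty estimate ($m=0$, $H=\varnothing$) by finitely many of the following operations. An estimate may be reused any number of times.
\begin{enumerate}
\item[(A)] \emph{Augmentation.} For $j\notin H$, set $X'=(X,\xi_j)$ and $p'(x,w)=p(x)\nu_j(w)$.
\item[(L)] \emph{Linear map.} For $A$ of full row rank, set $X'=AX+u$, and let $p'$ be the image of $p$ under this map.
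\item[(B)] \emph{Bayes update.} For $j\notin H$, observe $Z=a^\top X+\xi_j$ and set $p'(x)\propto p(x)\nu_j(Z-a^\top x)$.
\item[(F)] \emph{Chernoff fusion.} Given estimates $(A_iX,p_i)$ with $\bigcap_i\ker A_i=\{0\}$, and weights $\omega_i>0$ summing to one, estimate $X$ by $p'(x)\propto\prod_ip_i(A_ix)^{\omega_i}$.
\end{enumerate}
The order of the operations and their matrices, vectors and weights are non-random.
\end{definition}

Prediction is (A) followed by (L), and marginalization is a case of (L). Ordinary fusion has $A_i=I$; other choices allow nodes to track different parts of the state. The histories in (F) may overlap arbitrarily and need not be known to the nodes. The definition therefore covers loops, delays, changing topology and shared process noise. Schedules drawn independently of the sources are handled by conditioning on them.

\subsection{Noise Laws}
The Poincar\'e constant $C_\nu$ of a PDF $\nu$ on $\R$ is the least constant for which $\Var_\nu f\leq C_\nu\int f'^2\nu$ for all locally Lipschitz $f$. If $\nu$ is log-concave with median $x_\nu$, then $C_\nu\leq\nu(x_\nu)^{-2}$, by \cite{Bobkov} and Cheeger's inequality.

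\begin{definition}\label{d:noise}
A PDF $\nu=e^{-V}$ with $V:\R\to\R$ convex is \emph{admissible} if it has one of two types, each with an associated \emph{index}.
\begin{itemize}
\item \emph{Bounded curvature:} $V'$ is $L$-Lipschitz. The index is $LC_\nu$.
\item \emph{Bounded slope:} $V$ is $B$-Lipschitz. The index is $B^2C_\nu+B/\nu(x_\nu)$.
\end{itemize}
A law of bounded curvature has \emph{curvature ratio} at most $K$ if $L/K\leq V''\leq L$ almost everywhere. We call $\nu$ \emph{symmetric} if it is symmetric about some point.
\end{definition}

The index and the curvature ratio are unchanged by shifting or rescaling the noise. If a law has both types, either may be used.

\begin{example}\normalfont
A Gaussian has index $1$ and curvature ratio $1$. The standard logistic law has $L=1/2$ and $C_\nu=4$ \cite{BBC}, so its index is $2$. The Laplace law $\frac12e^{-|x|}$ has $B=1$ and $C_\nu=4$, so its index is $6$. Huber's density has bounded curvature. The equal mixture of $\mathrm N(d,1)$ and $\mathrm N(-d,1)$ with $|d|<1$ has curvature ratio $1/(1-d^2)$.
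\end{example}

\subsection{Two Senses of Conservative}
\begin{definition}
Let $\mu$ and $\Sigma$ be the mean and covariance of $p$. The estimate $(X,p)$ is \emph{$\kappa$-conservative in covariance} if
\[
\E\big[(\mu-X)(\mu-X)^\top\big]\preceq\kappa\,\E[\Sigma].
\]
It is \emph{conservative at every level} if $\PP(X\in M_p(\alpha))\geq\alpha$ for all $\alpha\in(0,1)$.
\end{definition}

With $\kappa=1$, the first notion is the p.s.d.\ definition used for CI, averaged over the data as in \cite{MV} because $\Sigma$ is now random. For the second, let $P_{opt}$ be the centralized posterior given all the data. Then $\PP(X\in M_p(\alpha))=\E[P_{opt}(M_p(\alpha))]$. The second notion is therefore Condition~3 of \cite{LT}, averaged over the data and required for every $\alpha$.

The results of the next two sections combine to give the following characterization.

\begin{theorem}\label{t:main}
Fix an admissible $\nu$, and consider all network estimates $(X,p)$ whose sources are Gaussian or have PDF $\nu$. The following are equivalent.
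\begin{enumerate}
\item[(i)] $\nu$ is symmetric.
\item[(ii)] There is a finite $\kappa$ such that every $(X,p)$ is $\kappa$-conservative in covariance.
\end{enumerate}
If $\nu$ has finite curvature ratio, they are also equivalent to the following.
\begin{enumerate}
\item[(iii)] There is a $\beta>0$ such that every $(X,p^{(\beta)})$ is conservative at every level.
\end{enumerate}
\end{theorem}

The inflation in (ii) and (iii) is applied only when an estimate is read out. The filter and its messages are unchanged.

\section{Proving Chernoff Fusion is Conservative}\label{s:pos}
Shifts and rescalings of the sources can be absorbed into (L) and (B). In the proofs we therefore center symmetric sources at zero, and we scale sources of bounded curvature to have $L=1$. The index of such a source is then its Poincar\'e constant.

\subsection{Useful Properties of Network Estimates}
We use two facts about $\bar U(z)=-\log\int e^{-U(z,y)}dy$. If $U$ is jointly convex, then $\bar U$ is convex, by Pr\'ekopa's theorem \cite{Prekopa}. If $U$ is concave in $z$ for each $y$, then $\bar U$ is concave, by H\"older's inequality.

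\begin{lemma}\label{l:U}
Let $(X,p)$ be a network estimate with admissible sources. There is a non-random, jointly convex $U:\R^m\times\R^N\to\R$, depending on $\xi$ only through $\xi_H$, such that
\begin{gather}
p(X+e)=r_\xi(e):=\frac{\exp(-U(e,\xi))}{\int\exp(-U(y,\xi))\,dy},\notag\\
c|e|-C(1+|\xi|)\leq U(e,\xi)\leq C(1+|e|^2+|\xi|^2).\label{e:growth}
\end{gather}
It has the following further properties.
\begin{enumerate}
\item[(a)] If the sources are symmetric, then $U(-e,-\xi)=U(e,\xi)$.
\item[(b)] If they have bounded curvature, then $U-\frac12|\xi|^2$ is concave in $\xi$.
\item[(c)] If they have curvature ratio at most $K$, there is a non-random $\Lambda\succ0$ such that, as functions of $e$, $U-\frac12e^\top\Lambda e$ is concave and $U-\frac1{2K}e^\top\Lambda e$ is convex.
\end{enumerate}
\end{lemma}

\begin{proof}
Start from $U=0$. Substitute $x=X+e$ in Definition~\ref{d:net} and omit the normalizing constants. This gives the recursion for $U$ below, next to which we define one for $\Lambda$:
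\begin{align*}
\text{(A)}\quad&U'=U(e,\xi)+V_j(\xi_j+e_{m+1}),&\Lambda'&=\diag(\Lambda,1),\\
\text{(L)}\quad&U'(e',\xi)=-\log\int_{Ae=e'}\exp(-U(e,\xi)),&\Lambda'&=(A\Lambda^{-1}A^\top)^{-1},\\
\text{(B)}\quad&U'=U(e,\xi)+V_j(\xi_j-a^\top e),&\Lambda'&=\Lambda+aa^\top,\\
\text{(F)}\quad&U'=\textstyle\sum_i\omega_iU_i(A_ie,\xi),&\Lambda'&=\textstyle\sum_i\omega_iA_i^\top\Lambda_iA_i.
\end{align*}
The integral uses Lebesgue measure on the affine set $\{Ae=e'\}$. All claims follow by induction over these operations.

We have $c|x|-C\leq V_j(x)\leq C(1+x^2)$, and $\sum_i\omega_i|A_ie|\geq c|e|$ in (F). Hence (A), (B) and (F) preserve \eqref{e:growth}, and integrating the bounds shows that (L) does too. Convexity is preserved by sums and by Pr\'ekopa's theorem. Property (a) is immediate from the recursion.

For (b), we show that $U-\frac12|\xi_H|^2$ is concave in $\xi$. Operations (A) and (B) add $V_j(\xi_j+\cdot)-\frac12\xi_j^2$ to this function, because $j\notin H$, and the added term is concave. Operation (L) preserves the claim by H\"older's inequality. In (F), the function $\sum_i\omega_i|\xi_{H_i}|^2-|\xi_H|^2$ is concave for $H=\bigcup_iH_i$, since the weights sum to one.

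For (c), only (L) needs an argument (compare \cite{BL}). Write $e=\Lambda^{-1}A^\top\Lambda'e'+y$ with $y\in\ker A$, so that $e^\top\Lambda e=e'^\top\Lambda'e'+y^\top\Lambda y$. Then $U-\frac12e'^\top\Lambda'e'$ is concave in $e'$ for each $y$, and $U-\frac1{2K}e'^\top\Lambda'e'$ is jointly convex in $(e',y)$. The two facts above complete the proof.
\end{proof}

By \eqref{e:growth}, $r_\xi(e)\leq\exp(C(1+|\xi|^2)-c|e|)$. It follows from \eqref{e:mom} that $\mu-X$ and $\Sigma$ grow at most polynomially in $\xi$, so they have finite moments of all orders.

\subsection{The Covariance Guarantee}
We now answer Question \#1. Sources of bounded slope may have corners, as the Laplace law does. For them we need a weighted Poincar\'e inequality, proved in \ref{a:wp}.

\begin{lemma}\label{l:wp}
Let $\nu$ be admissible, let $a>0$, and let $k\geq0$ be continuous with $\int k(x)\,dx\leq b$. Then every continuously differentiable $f$ satisfies
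\[
\Var_\nu f\leq\Big(aC_\nu+\frac{b}{2\nu(x_\nu)}\Big)\int\frac{f'^2}{a+k}\,\nu .
\]
\end{lemma}

\begin{theorem}\label{t:cov}
Suppose all sources are admissible with index at most $\kappa$. Then every network estimate satisfies $\Cov(\mu-X)\preceq\kappa\,\E[\Sigma]$. If the sources are also symmetric, then $\E[\mu-X]=0$, so the estimate is $\kappa$-conservative in covariance.
\end{theorem}

\begin{proof}
Fix $\theta\in\R^m$. Let $f(\xi)=\theta^\top(\mu-X)$ and $\sigma^2(\xi)=\theta^\top\Sigma\theta$. These are the mean and variance of $\theta^\top e$ under $r_\xi$. For symmetric sources $f$ is odd by Lemma~\ref{l:U}(a), so $\E f=0$. It remains to prove that $\Var f\leq\kappa\,\E\sigma^2$.

\emph{Step 1: smoothing.} Convolve each $V_j$ with a smooth, even probability kernel supported on $[-\delta,\delta]$, and renormalize. The new $V_j$ is convex and smooth, has a bounded second derivative, and keeps its constant $L$ or $B$. It converges uniformly to the old one as $\delta\to0$. By the recursion, $U$ also converges uniformly. Hence $\nu_j$ and $r_\xi$ change by factors that tend uniformly to one. So does every variance under these laws, and the indices converge. The desired inequality can be written $\Var(\theta^\top e)\leq(\kappa+1)\E\sigma^2$, with the variance taken under the joint law of $\xi$ and $e\sim r_\xi$. It therefore passes to the limit, and we may assume that each $V_j$ is smooth with bounded second derivative.

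Under this assumption $U$ is $C^2$ with bounded Hessian. To check this for (L), use linear coordinates $(e',y)$ with $y\in\ker A$. The gradient of $U$ grows at most linearly, so \eqref{e:growth} permits differentiation under the integral. With $\langle\cdot\rangle$ and $\Cov_y$ referring to the PDF in $y$ proportional to $\exp(-U)$, we obtain
\begin{equation}\label{e:diff}
\nabla U'=\langle\nabla U\rangle,\qquad\nabla^2U'+\Cov_y(\nabla U)=\langle\nabla^2U\rangle .
\end{equation}
The new Hessian is bounded above by \eqref{e:diff}, and it is p.s.d.\ by convexity.

\emph{Step 2: an inequality preserved by the network.} Write $\partial_j=\partial/\partial\xi_j$ and define
\[
h_j[U]=\begin{cases}1&\text{for a source of bounded curvature},\\
B_j^2+\partial_j^2U-(\partial_jU)^2&\text{for a source of bounded slope}.\end{cases}
\]
For the second type, $|\partial_jU|\leq B_j$ by induction. We claim that
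\begin{equation}\label{e:inv}
\nabla_\xi^2U\preceq\diag(h_j[U]).
\end{equation}
This holds for $U=0$. Before (A) or (B), row and column $j$ of $\nabla^2_\xi U$ vanish. The operation changes only the $(j,j)$ entry on each side of \eqref{e:inv}. That entry requires $V_j''\leq1$ or $V_j''\leq B_j^2+V_j''-V_j'^2$, according to the type, and both are true. For (F), Jensen's inequality gives $\sum_i\omega_ih_j[U_i]\leq h_j[U']$. For (L), the diagonal entries of \eqref{e:diff} give $h_j[U']=\langle h_j[U]\rangle$, and therefore
\begin{equation}\label{e:marg}
\nabla_\xi^2U'+\Cov_y(\nabla_\xi U)\preceq\diag(h_j[U']).
\end{equation}
This proves \eqref{e:inv}.

\emph{Step 3: sensitivity of the mean.} Let $W(\xi)=-\log\int\exp(-U(e,\xi))\,de$, and apply \eqref{e:marg} with all of $e$ integrated out. Since $W$ is convex,
\[
\Cov_{r_\xi}(\nabla_\xi U)\preceq\diag(g_j),
\]
where $g_j=1$ for the first type and $g_j=B_j^2+\partial_j^2W$ for the second. Differentiation gives $\nabla f=-\Cov_{r_\xi}(\theta^\top e,\nabla_\xi U)$. By Cauchy--Schwarz, $(v^\top\nabla f)^2\leq\sigma^2\sum_jg_jv_j^2$ for every $v\in\R^N$. The choice $v_j=\partial_jf/g_j$ yields
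\begin{equation}\label{e:sens}
\sum_j\frac{(\partial_jf)^2}{g_j}\leq\sigma^2\qquad\text{for every }\xi .
\end{equation}

\emph{Step 4: averaging over the noise.} Let $\Var_j$ and $\E_j$ act on $\xi_j$ with the other sources fixed. We have $\Var_jf\leq\kappa\,\E_j[(\partial_jf)^2/g_j]$ for every $j$. For the first type, this is the Poincar\'e inequality. For the second, $\partial_jW$ is nondecreasing in $\xi_j$ and lies in $[-B_j,B_j]$, so Lemma~\ref{l:wp} applies with $a=B_j^2$, $k=\partial_j^2W$ and $b=2B_j$. The Efron--Stein inequality and \eqref{e:sens} now give
\[
\Var f\leq\sum_j\E[\Var_jf]\leq\kappa\,\E\sigma^2.\qedhere
\]
\end{proof}

\subsection{Minimum Volume Sets with Prescribed Coverage}
We turn to Question \#2. Define the \emph{deficit} of an estimate by
\[
D=\log\frac{\max_xp(x)}{p(X)}=U(0,\xi)-\min_eU(e,\xi).
\]
For Gaussian $p$, the quantity $2D$ is the normalized estimation error squared, whose mean is at most $m$ under CI.

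\begin{theorem}\label{t:nees}
Suppose all sources are symmetric and of bounded curvature, with $LC_\nu\leq\kappa$. Then every network estimate on $\R^m$ satisfies $\E[2D]\leq\kappa m$. Moreover, for each $\varepsilon\in(0,1)$ the MV set
\[
\Big\{x:\ p(x)\geq\exp\Big(-\frac\kappa2\big(\sqrt m+\log(3/\varepsilon)\big)^2\Big)\max p\Big\}
\]
contains $X$ with probability at least $1-\varepsilon$.
\end{theorem}

\begin{proof}
For a nonempty closed convex set $S\subseteq\R^m$, let $U_S(\xi)=\min_{e\in S}U(e,\xi)$. By Lemma~\ref{l:U}, $U_S$ is convex and $U_S-\frac12|\xi|^2$ is concave. If $S'\subseteq S$, then $g=U_{S'}-U_S$ is nonnegative and $g-\frac12|\xi|^2$ is concave. So for each $\xi$ there is a vector $w$ with
\[
0\leq g(\xi+v)\leq g(\xi)+w^\top v+\tfrac12|v|^2\qquad\text{for all }v .
\]
Taking $v=-w$ gives $|w|^2\leq2g(\xi)$, and then $2g(\xi+v)\leq(\sqrt{2g(\xi)}+|v|)^2$. Thus
\begin{equation}\label{e:lip}
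\sqrt{2(U_{S'}-U_S)}\ \text{ is a $1$-Lipschitz function of }\xi .
\end{equation}
In particular, $\sqrt{2D}$ is $1$-Lipschitz.

Next, let $S_k=\{e:e_1=\dots=e_k=0\}$, so that $S_0=\R^m$ and $S_m=\{0\}$. For $1\leq k\leq m$ define
\[
S_k^\pm=\{e\in S_{k-1}:\pm e_k\geq0\},\qquad d_k^\pm=\sqrt{2\big(U_{S_k^\pm}-U_{S_{k-1}}\big)},\qquad\zeta_k=d_k^+-d_k^- .
\]
A minimizer of $U(\cdot,\xi)$ over $S_{k-1}$ lies in one of the halves $S_k^\pm$, so one of $d_k^\pm$ is zero. The minimum over the other half is attained on $S_k$. Indeed, the segment from any point of that half to the minimizer meets $S_k$, and $U$ does not increase along it. Hence $\zeta_k^2=2(U_{S_k}-U_{S_{k-1}})$, and
\[
2D=\zeta_1^2+\dots+\zeta_m^2 .
\]
Each $\zeta_k$ is $1$-Lipschitz. For two points at which it has the same sign, or at one of which it vanishes, this follows from \eqref{e:lip}. If the signs are opposite, split the segment joining the points at a zero of $\zeta_k$. By Lemma~\ref{l:U}(a), $d_k^+(-\xi)=d_k^-(\xi)$, so $\zeta_k$ is odd and has mean zero.

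The law of $\xi$ is a product, so its Poincar\'e constant is at most $\kappa$. Therefore $\E\zeta_k^2\leq\kappa$, and $\E[2D]\leq\kappa m$. A Poincar\'e inequality with constant $\kappa$ also implies $\PP(R\geq\E R+t\sqrt\kappa)\leq3e^{-t}$ for every $1$-Lipschitz $R$ \cite{BobLed}. Take $R=\sqrt{2D}$, for which $\E R\leq\sqrt{\kappa m}$, and $t=\log(3/\varepsilon)$.
\end{proof}

A marginal of a network estimate is again a network estimate. In Theorem~\ref{t:nees}, $m$ is therefore only the dimension of the quantity of interest, however large the full state may be.

\subsection{Conservativeness at Every Level}
To control all MV sets, including the small ones, we use the version of Gromov's waist inequality \cite{Gromov} for odd maps, due to Akopyan and Karasev \cite[Theorem 4.2]{AK}. Its Gaussian case is as follows. If $G$ is standard normal on $\R^N$, $N>m$, and $\phi:\R^N\to\R^m$ is continuous and odd, then
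\begin{equation}\label{e:waist}
\PP\big(\mathrm{dist}(G,\phi^{-1}(0))^2\leq t\big)\geq F_m(t)\qquad\text{for all }t>0 .
\end{equation}

\begin{theorem}\label{t:levels}
Suppose all sources are symmetric with curvature ratio at most $K$. Then every network estimate on $\R^m$ satisfies $\PP(2D\leq Kt)\geq F_m(t)$ for all $t>0$. For all $\beta>0$ and $\alpha\in(0,1)$,
\[
\PP\big(X\in M_{p^{(\beta)}}(\alpha)\big)\geq F_m\Big(\frac{F_m^{-1}(\alpha)}{\beta K^2}\Big).
\]
In particular, $(X,p^{(1/K^2)})$ is conservative at every level.
\end{theorem}

\begin{proof}
By adding unused Gaussian sources, we may assume $N>m$. Let $T_j$ be the increasing map that sends $\mathrm N(0,1)$ to $\nu_j$. It is odd. Since $V_j''\geq1/K$, it is $\sqrt K$-Lipschitz by Caffarelli's contraction theorem \cite{Caf}. Write $\xi=T(G)$, where $T$ acts by $T_j$ on coordinate $j$.

By Lemma~\ref{l:U}(c), $U(\cdot,\xi)$ is strongly convex uniformly in $\xi$. Its minimizer $e^*(\xi)$ is therefore unique and continuous in $\xi$, and it is odd by Lemma~\ref{l:U}(a). Let $\phi=e^*\circ T$. The deficit vanishes when $\phi(G)=0$, so \eqref{e:lip} gives
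\[
\sqrt{2D}\leq\sqrt K\,\mathrm{dist}(G,\phi^{-1}(0)).
\]
The first claim follows from \eqref{e:waist}.

Now fix the data. Let $x^*$ be the mode of $p$, and let $\Delta(x)=\log(p(x^*)/p(x))$. Use polar coordinates $x=x^*+\rho v$ with $v^\top\Lambda v=1$. By Lemma~\ref{l:U}(c), $\Delta$ is differentiable with zero gradient at $x^*$. Consequently $\frac12\rho^2-\Delta(x^*+\rho v)$ is nondecreasing in $\rho\geq0$, and $2\Delta\geq\rho^2/K$.

Under $p^{(\beta)}$, the conditional PDF of $\rho$ given $v$ is thus $\rho^{m-1}e^{-\beta\rho^2/2}$ times a nondecreasing function. It follows that $\beta\rho^2$ is stochastically at least $\chi^2_m$, and so
\[
P^{(\beta)}(2\Delta\leq s)\leq P^{(\beta)}(\rho^2\leq Ks)\leq F_m(\beta Ks).
\]
The set $M_{p^{(\beta)}}(\alpha)$ has the form $\{2\Delta\leq s\}$ and has mass at least $\alpha$. Hence $s\geq F_m^{-1}(\alpha)/(\beta K)$, whatever the data. Since $\Delta(X)=D$, the first claim completes the proof.
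\end{proof}

For Gaussian sources, $\kappa=K=1$. Theorems~\ref{t:cov} and \ref{t:levels} then give the usual CI guarantees for these networks, with no inflation.

\section{When Chernoff Fusion is Not Conservative}\label{s:neg}
Theorem~\ref{t:cov} bounds the covariance of the error even for asymmetric noise. Its conclusion about mean squared error can therefore fail only through bias. We first show that a small network amplifies any bias, and then that asymmetry or nonlinearity can always produce one.

\subsection{A Two-Node Network}
We formalize Example~\ref{ex:drift}. A position evolves by $X_t=X_{t-1}+v_t+w_t$ from $X_0=0$. The velocities $v_t$ have a common Gaussian PDF $\pi$, the $w_t$ are $\mathrm N(0,1)$, and all are independent. At time $t$, both nodes append $v_t$ to their state, and node~1 observes $Z_t$ with likelihood $\ell(z|v_t)$. The nodes fuse with weights $\omega$ and $1-\omega$. Both adopt the result and predict $X_t$. We call this the \emph{drift network}. Its position PDF satisfies
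\[
p_t=p_{t-1}*q_{Z_t}*\mathrm N(0,1),\qquad q_z(v)\propto\pi(v)\ell(z|v)^\omega .
\]
Let $\bar v(z)$ and $s^2(z)$ be the mean and variance of $q_z$, and let $b=\E[\bar v(Z_1)-v_1]$.

\begin{lemma}\label{l:drift}
Suppose $\E|\bar v(Z_1)|$ and $\E s^2(Z_1)$ are finite and $b\neq0$. Then the drift network \emph{diverges}, in the following sense: $\E(\mu_t-X_t)^2/\E\Sigma_t\to\infty$, and for each $\alpha\in(0,1)$, almost surely $X_t\notin M_{p_t}(\alpha)$ for all large $t$. If the $p_t$ are log-concave, the last statement also holds for $p_t^{(\beta)}$, for each fixed $\beta>0$.
\end{lemma}

\begin{proof}
The error $\mu_t-X_t$ is a sum of $t$ i.i.d.\ terms with mean $b$, and $\Sigma_t$ is a sum of $t$ i.i.d.\ terms with finite mean. Thus $\E(\mu_t-X_t)^2\geq b^2t^2$, while $\E\Sigma_t=O(t)$. Put $d_t=|\mu_t-X_t|$. Almost surely, $d_t/t\to|b|$ and $\Sigma_t=O(t)$.

The PDF $p_t$ is the convolution of $\mathrm N(0,t)$ with a law of mean $\mu_t$ and variance at most $\Sigma_t$. By Chebyshev's inequality,
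\[
\sqrt{2\pi t}\;p_t(X_t)\leq4\Sigma_t/d_t^2+\exp(-d_t^2/(8t))\longrightarrow0 .
\]
Let $R^2=2\Sigma_t/(1-\alpha)$ and $\tau=(1-\alpha)/(4R)$. Then $P_t(p_t<\tau)\leq2R\tau+\Sigma_t/R^2=1-\alpha$. So the threshold $\tau_\alpha$ of $p_t$ is at least $\tau$, which is of order $t^{-1/2}$. Hence $X_t$ eventually stays outside $M_{p_t}(\alpha)$, and the deficit $D_t$ tends to infinity.

If $p_t$ is log-concave with mode $x^*$, then $\Delta=\log(p_t(x^*)/p_t)$ satisfies $\Delta(x)\leq(x-x^*)\Delta'(x)$. Integration by parts shows that $\beta\Delta$ has mean at most one under $p_t^{(\beta)}$. By Markov's inequality, the MV set of $p_t^{(\beta)}$ of mass $\alpha$ lies in $\{\Delta\leq1/(\beta(1-\alpha))\}$. Since $D_t\to\infty$, this set eventually excludes $X_t$.
\end{proof}

\subsection{Asymmetric Noise and Nonlinear Sensors}
For nonlinear sensors we use the following expansion, proved in \ref{a:weak}.

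\begin{lemma}\label{l:weak}
Let $Y$ have a log-concave PDF $\pi$. Let $f,h$ be measurable functions of polynomial growth with $\E h(Y)=0$. Let $Z=\varepsilon h(Y)+G$, with $G\sim\mathrm N(0,1)$ independent of $Y$. For $\omega\in(0,1)$, let $q(f)$ be the mean of $f$ under $q(y)\propto\pi(y)\exp(-\frac\omega2(Z-\varepsilon h(y))^2)$. As $\varepsilon\to0$,
\begin{align*}
q(f)={}&\E f(Y)+\omega\big(\varepsilon G+\varepsilon^2h(Y)\big)\Cov_\pi(f,h)\\
&+\tfrac12\varepsilon^2(\omega^2G^2-\omega)\Cov_\pi(f,h^2)+O(\varepsilon^3)\qquad\text{in }L^2 .
\end{align*}
In particular, $\E q(f)=\E f(Y)-\frac12\varepsilon^2\omega(1-\omega)\Cov_\pi(f,h^2)+O(\varepsilon^3)$.
\end{lemma}

\begin{theorem}\label{t:fail}
\begin{enumerate}
\item[(a)] Let $\nu$ be a positive log-concave PDF that is not symmetric, and let $Z_t=v_t+\xi_t$ with $\xi_t\sim\nu$. For all $\omega\in(0,1)$ outside a discrete set, there is a Gaussian $\pi$ for which the drift network diverges. No fixed tempering restores coverage.
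\item[(b)] Let $h:\R\to\R$ be continuously differentiable and not affine, with $h'$ of polynomial growth. Let $Z_t$ be $h(v_t)$ plus Gaussian noise. For every $\omega\in(0,1)$, there are a Gaussian $\pi$ and a noise variance for which the drift network diverges.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Write $\nu=e^{-V}$, and let $\gamma(\omega)$ be the mean of $\nu^{(\omega)}$. The function
\[
\int(x-\gamma(1))e^{-\omega V(x)}dx=\omega\int_{\min V}^\infty e^{-\omega t}\Big(\int_{V\leq t}(x-\gamma(1))\,dx\Big)dt
\]
is analytic for $\omega>0$. If it vanished identically, uniqueness of Laplace transforms would imply that every interval $\{V\leq t\}$, $t>\min V$, is centered at $\gamma(1)$. Then $\nu$ would be symmetric. So $\gamma(\omega)\neq\gamma(1)$ outside a discrete set. Fix such an $\omega$.

Take $\pi=\mathrm N(0,\lambda)$ with $\lambda\geq1$. Let $g_\lambda(y)$ be the mean of the PDF proportional to $\nu(u)^\omega\exp(yu-u^2/(2\lambda))$. Substituting $u=Z-v$ in $q_Z$ gives
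\[
\bar v(Z_1)-v_1=\xi_1-g_\lambda(Z_1/\lambda).
\]
Because $\nu^\omega$ has exponential tails, $g_\lambda(y)\to\gamma(\omega)$ as $(y,1/\lambda)\to(0,0)$. For the same reason, $|g_\lambda|\leq C$ on some interval $[-\delta,\delta]$, uniformly in $\lambda$. The derivative $g_\lambda'$ is the variance of the same PDF, which is at most $\lambda$ by the Brascamp--Lieb inequality \cite{BL}. Hence $s^2\leq\lambda$ and
\[
|g_\lambda(Z_1/\lambda)|\leq C+|Z_1|\,\mathbf 1\{|Z_1|>\delta\lambda\}.
\]
The last term has mean at most $\E|Z_1|^3/(\delta\lambda)^2=O(\lambda^{-1/2})$. Since $Z_1/\lambda\to0$ in probability, $b\to\gamma(1)-\gamma(\omega)\neq0$ as $\lambda\to\infty$. The $p_t$ are log-concave, so all conclusions of Lemma~\ref{l:drift} hold for large $\lambda$.

(b) For $v\sim\mathrm N(u,\lambda)$, differentiating the Gaussian PDF gives
\[
\lambda\,\frac{\partial}{\partial u}\Var h(v)=\Cov\big(v,(h(v)-\E h(v))^2\big).
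\]
Suppose this vanished for all $u$ and $\lambda$. Then $h'(u)^2=\lim_{\lambda\to0}\Var h(v)/\lambda$ would be constant, and $h$ would be affine by continuity of $h'$. So we can choose $\pi=\mathrm N(u,\lambda)$ for which the covariance is nonzero. Take noise variance $\varepsilon^{-2}$, and apply Lemma~\ref{l:weak} to $f(v)=v$ and the centered $h$. It gives $b\neq0$ for small $\varepsilon$. Applied to $f(v)=v^2$, it gives the moment conditions of Lemma~\ref{l:drift}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
If $\nu$ is symmetric, Theorem~\ref{t:cov} gives (ii) and Theorem~\ref{t:levels} gives (iii). If it is not, the estimates in Theorem~\ref{t:fail}(a) violate both.
\end{proof}

In Theorem~\ref{t:fail}(a), the ratio of $q_z$ to the exact velocity posterior is proportional to $\nu(z-v)^{\omega-1}$, which tends to infinity with $|v|$. By \cite[Proposition 3]{LT}, every fused velocity PDF is weakly conservative. Weak conservativeness of the velocity at each step is thus compatible with position coverage that tends to zero.

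\subsection{The Need for Inflation}
Finally, the constant in Theorem~\ref{t:cov} cannot in general be replaced by one.

\begin{proposition}
Let $\nu$ be symmetric and admissible with positive excess kurtosis, as the logistic and Laplace laws are. Then some network estimate with one source of law $\nu$ and two Gaussian sources has $\E(\mu-X)^2>\E\Sigma$.
\end{proposition}

\begin{proof}
Scale $\nu$ to have variance one. Two nodes start from the joint prior of $Y_1\sim\mathrm N(0,1)$ and $Y_2\sim\nu$. The first observes $\varepsilon(Y_1+Y_2)+G$. They fuse with weights $\omega$ and $1-\omega$, and report the marginal of $X=Y_1-Y_2$. For $f=y_1-y_2$ and $h=y_1+y_2$,
\[
\Cov_\pi(f,h)=\Cov_\pi(f,h^2)=0,\qquad\Cov_\pi(f^2,h^2)=\E Y_2^4-3>0 .
\]
Lemma~\ref{l:weak} gives $\mu=O(\varepsilon^3)$ in $L^2$, so $\E(\mu-X)^2=2+O(\varepsilon^3)$. Applied to $f^2$, it gives $\E\Sigma=2-\frac12\varepsilon^2\omega(1-\omega)(\E Y_2^4-3)+O(\varepsilon^3)$. The claim follows for small $\varepsilon$.
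\end{proof}

\section{Conclusion}\label{s:con}
For linear systems with admissible noise, Chernoff fusion inherits the guarantee of covariance intersection, up to a constant, exactly when the noise is symmetric. The constant can be computed from the noise laws and holds for every network and running time. Curvature bounds give corresponding guarantees for minimum volume sets. With asymmetric noise or a nonlinear sensor, discounting a likelihood can introduce a bias, and the dynamics can accumulate that bias until the reported PDF misses the state.

Several cases remain open. First, we do not know whether Theorem~\ref{t:cov} holds with a universal constant for all symmetric log-concave laws, including the uniform law, and we do not claim that the non-Gaussian constants are optimal. Second, our fusion weights do not depend on the measurements. They may be optimized using the non-random matrices $\Lambda$ of Lemma~\ref{l:U}, as in CI, but weights computed from the realized PDFs are not covered. Third, we assume exact operations on PDFs, so particle and mixture approximations would need a separate error analysis.

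\appendix
\section{Proof of Lemma \ref{l:wp}}\label{a:wp}
\begin{proof}
Let $F$ be the CDF of $\nu$. The function $\nu\circ F^{-1}$ is nonnegative on $(0,1)$, and it is concave because its derivative is $-V'\circ F^{-1}$. Hence
\[
\nu\geq2\nu(x_\nu)\min(F,1-F)\geq2\nu(x_\nu)F(1-F).
\]
Write $f=f_1+f_2$ with $f_1'=af'/(a+k)$ and $f_2'=kf'/(a+k)$, and put
\[
I_1=\int\frac{af'^2}{(a+k)^2}\,\nu,\qquad I_2=\int\frac{kf'^2}{(a+k)^2}\,\nu .
\]
The Poincar\'e inequality gives $\Var_\nu f_1\leq aC_\nu I_1$. Up to a constant, $f_2(x)$ is the integral over $t$ of $f_2'(t)(\mathbf 1\{x>t\}-\mathbf 1\{0>t\})$. Minkowski's inequality followed by Cauchy--Schwarz therefore gives
\[
\Var_\nu f_2\leq\Big(\int|f_2'|\sqrt{F(1-F)}\,dt\Big)^2\leq I_2\int\frac{kF(1-F)}{\nu}\,dt\leq\frac{b\,I_2}{2\nu(x_\nu)} .
\]
Add the two standard deviations and apply Cauchy--Schwarz once more. This bounds $\Var_\nu f$ by $\big(aC_\nu+b/(2\nu(x_\nu))\big)(I_1+I_2)$, and $I_1+I_2=\int f'^2\nu/(a+k)$.
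\end{proof}

\section{Proof of Lemma \ref{l:weak}}\label{a:weak}
\begin{proof}
Fix $Y$ and $G$. Up to a factor independent of $y$, the ratio $q/\pi$ equals
\begin{multline*}
\exp\big(\varepsilon\omega Gh(y)+\varepsilon^2\omega h(Y)h(y)-\tfrac12\varepsilon^2\omega h(y)^2\big)\\
=1+\omega\big(\varepsilon G+\varepsilon^2h(Y)\big)h(y)+\tfrac12\varepsilon^2(\omega^2G^2-\omega)h(y)^2+\cdots.
\end{multline*}
Its $\pi$-integral has no term of order $\varepsilon$, because $h$ is centered. Integrating against $f-\E f(Y)$ gives the stated Taylor coefficients.

To justify the expansion and bound its remainder, write $q\propto\pi e^{-\psi}$ with
\[
\psi(y)=\tfrac\omega2\big(G+\varepsilon h(Y)-\varepsilon h(y)\big)^2\geq0 .
\]
The $\varepsilon$-derivatives of $e^{-\psi}$ have polynomial growth in $y$, uniformly for $|\varepsilon|\leq1$, so we may differentiate under the integral. By Jensen's inequality, the normalizing constant is at least $\exp(-\int\psi\pi)$. Thus $q(y)\leq e^{M-c|y|}$ with $M=C(1+G^2+h(Y)^2)$.

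Repeated use of $\partial_\varepsilon q(g)=q(\partial_\varepsilon g)-\Cov_q(g,\partial_\varepsilon\psi)$ expresses $\partial_\varepsilon^3q(f)$ as a polynomial in $\varepsilon$, $G$, $h(Y)$ and joint $q$-moments of $f$ and $h$. By \eqref{e:mom}, it is bounded by a constant times a fixed power of $M$, uniformly for $|\varepsilon|\leq1$. All moments of $M$ are finite, so Taylor's theorem gives a remainder of order $\varepsilon^3$ in $L^2$. Taking expectations gives the final statement.
\end{proof}

\end{document}
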